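\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Cm}{C_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ser}{\,;\,}
\newcommand{\seq}{\mathrm{seq}}

\title{Work Stealing with latency:\\ the Makespan of every fork-join program, up to a constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When communications are free, the best Makespan of $W$ unit tasks on $p$ processors is of order $W/p+D$, where $D$ is the depth. We find what replaces $D$ for fork-join programs when messages take $\lambda$ time units, a processor makes one work transfer at a time, and local bookkeeping is free. The answer is the \emph{latency span}
$S=\lambda\ln\sum_c\lambda^{-|c|}$,
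where $c$ ranges over the chains of the precedence order. Every single-port schedule of every precedence graph takes time $\Omega(W/p+S)$. On every fork-join program, a Work Stealing algorithm that can read the work and the latency span of subprograms has expected Makespan $W/p+O(S)$, although it pays the latency at joins too. If it can read only the work, the second term grows by a factor of order $\log\log(W/\lambda)$, which no online scheduler with this information avoids. On out-trees this factor disappears and the bound is $W/p+O(D+\lambda\log(1+W/\lambda))$: the latency no longer multiplies the depth. With no such information, a factor of order $\lambda$ is unavoidable. We also determine, up to a constant and for each fork-join program, the expected Makespan of the usual deque algorithm equipped with a steal threshold.
\end{abstract}

\noindent\textbf{Keywords:} Work Stealing, Latency, Fork-join programs, Makespan Analysis.

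\section{Introduction}

This work asks how much a given parallel program must be slowed down by communication latency, and whether Work Stealing (WS) can avoid losing more than that. We answer both questions for all fork-join programs, up to constant factors, on the platform considered by Gast, Khatiri, Trystram and Wagner~\cite{GKTW}: $p$ identical processors, a latency $\lambda$, and one outgoing work transfer at a time per processor.

\subsection{Motivation for going beyond independent tasks}

The classical guarantee for WS is $W/p+O(D)$, where $W$ is the work and $D$ the depth~\cite{BL,ABP}. Its strength is that $W/p$ and $D$ are lower bounds for every schedule of every program. It therefore says that WS is always within a constant of the optimum, and that a program can use about $W/D$ processors.

With latency this is lost. Charging $\lambda$ to each steal gives $W/p+O(\lambda D)$, but $\lambda D$ is not a lower bound, and it can exceed the optimum by a factor of order $\lambda$. For independent tasks, the bound of~\cite{GKTW} is
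\[
\E[\Cm]\le \frac Wp+16.12\,\lambda\log_2\frac{W}{2\lambda}+3\lambda .
\]
Here the latency appears twice, as a factor and as a divisor of the work inside the logarithm. We show that this expression is a special case of a general law. The number $1+W/\lambda$ counts the chains of a bag of tasks when each task has weight $1/\lambda$. The same count governs every fork-join program.

\subsection{Related works}

We begin with the analyses of WS. The bound $W/p+O(D)$ is due to Blumofe and Leiserson~\cite{BL} and was extended by Arora \textit{et al.}~\cite{ABP}. Tchiboukdjian \textit{et al.}~\cite{TGT} sharpened it for independent tasks. Sanders~\cite{Sanders} allows message delays in tree-shaped computations, and Acar \textit{et al.}~\cite{ABB} allow a cost per steal. In both cases the overhead contains the product of this cost by a depth. The closest work to ours is~\cite{GKTW}, with its journal version~\cite{GKTWj}. The companion study~\cite{KTW} introduces a steal threshold and points out that fork-join graphs may create many start-up phases.

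A second line of work concerns granularity. He \textit{et al.}~\cite{HLL} define the \emph{burdened span}, in which every fork is charged a fixed cost, and use it as an upper estimate. Heartbeat scheduling~\cite{heartbeat} creates parallelism only after a fixed amount of sequential work. Our steal threshold is this idea. Oracle-guided scheduling~\cite{oracle} uses work annotations to run small subprograms sequentially. These guarantees are expressed in terms of the program as it is written. They do not compare the execution with the best schedule under latency.

Finally, there is a large offline literature on communication delays. It includes a $2$-approximation with task duplication and unboundedly many processors~\cite{PY}, a constant approximation for trees~\cite{Munier}, and an $O(\log\lambda\log p)$-approximation for general graphs~\cite{Davies}. In that model a processor may send any number of messages at once, so the start-up cost studied in~\cite{GKTW} does not exist. Those results and ours do not imply one another.

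\subsection{Contributions}

We obtain three results. All concern unit tasks and treat local bookkeeping as free.

First, we introduce the latency span $S$ and prove that the optimal single-port Makespan of every fork-join program is $\Theta(W/p+S)$. The lower bound holds for all precedence graphs. The upper bound $W/p+O(S)$ is achieved in expectation by a decentralized online algorithm, provided that subprograms are labelled with their work and latency span (Theorem~\ref{th:main}). To our knowledge, no earlier analysis of WS with latency is tight for each fork-join program.

Second, we analyse the usual deque algorithm with a steal threshold, which needs no labels. Its expected Makespan is $\Theta(W/p+H)$ on each fork-join program, where $H$ is given by a simple recursion (Theorem~\ref{th:plain}).

Third, we determine the price of missing information. With work labels only, which is the information used by a victim in~\cite{GKTW}, the best competitive ratio is of order $\log\log(W/\lambda)$, and it is constant on out-trees. With no labels it is of order $\lambda$ on binary out-trees (Theorems~\ref{th:main}, \ref{th:plain} and~\ref{th:labels}). The result for trees also yields an upper bound for arbitrary graphs when joins are free and path counts are known (Corollary~\ref{cor:dag}).

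Several tools are borrowed. The doubling argument is standard for broadcasting. Our regrouping adapts Brent's balancing of expressions~\cite{Brent}. Exponential weights and path counts were used for balancing by Golumbic~\cite{Golumbic} and by Ganardi \textit{et al.}~\cite{GJL}. Steal requests are counted by a delay-sequence argument with a union bound over paths, as in~\cite{BL,GNS}. The main new ingredient is the weighted count of chains, which is both a lower bound and the right weight for balancing.

\section{Work-Stealing}
\label{sec:model}

This section describes the programs, the schedules we compare with, and the algorithm.

\subsection{Notation and definition}

Time is discrete, and step $t$ is the interval $[t,t+1]$. There are $p\ge2$ processors, and the latency $\lambda\ge1$ is an integer. A \emph{precedence graph} $G$ is a set of $W$ unit tasks with a partial order $\prec$. Each task is executed once. A \emph{chain} is a set of pairwise comparable tasks, possibly empty. The depth $D$ is the largest size of a chain.

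\paragraph{Programs.}
A \emph{fork-join program} is an expression built from tasks with two operators. In $A\ser B$, every task of $A$ precedes every task of $B$. In $A\parallel B$, the two operands are unrelated. We call $A\parallel B$ a \emph{fork}, with \emph{first branch} $A$ and \emph{second branch} $B$. The \emph{serial order} lists the tasks from left to right. A \emph{forest} is a program in which the left operand of every ``$;$'' is a single task. Forests include out-trees and bags of independent tasks.

\paragraph{Schedules.}
A \emph{transfer} goes from one processor to another and takes $\lambda$ time units, whatever it carries. Two transfers from the same processor start at least $\lambda$ apart. We consider two ways of accounting for dependencies.
\begin{itemize}
\item In a \emph{single-port schedule}, only $P_1$ knows the program at time $0$. A transfer carries everything its sender knows when it starts. A processor can execute a task once it knows the program and the results of all predecessors of that task.
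\item In a \emph{free-join schedule}, the tasks without predecessors start on $P_1$. Any other task appears, at no cost, on the processor that completes its last predecessor (the one of smallest index in case of a tie). Tasks that have appeared move only by transfers. This is the usual convention for WS~\cite{ABP}.
\end{itemize}

\paragraph{Latency span.}
For any precedence graph, let
\[
Z(G)=\sum_{c\text{ chain of }G}\lambda^{-|c|},\qquad S(G)=\lambda\ln Z(G),\qquad \ell(G)=\ln\Big(1+\frac{W(G)}{\lambda}\Big).
\]
We omit $G$ when it is clear. For a fork-join program, $Z$ is computed in one pass:
\begin{equation}\label{eq:Z}
Z(\text{task})=1+\tfrac1\lambda,\qquad Z(A\ser B)=Z(A)Z(B),\qquad Z(A\parallel B)=Z(A)+Z(B)-1 .
\end{equation}
Thus a bag has $S=\lambda\ln(1+W/\lambda)$, and a sequence of parallel loops of sizes $n_1,\dots,n_k$ has $S=\lambda\sum_i\ln(1+n_i/\lambda)$.

Counting only the chains of size at most one, or only the subsets of a longest chain, gives
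\begin{equation}\label{eq:Slow}
S\ge\lambda\ell,\qquad S\ge D\lambda\ln(1+1/\lambda)\ge D\ln2 .
\end{equation}
In a forest, a nonempty chain consists of its last task and a subset of the fewer than $D$ predecessors of that task. Hence $Z\le(1+W/\lambda)(1+1/\lambda)^D$, and
\begin{equation}\label{eq:Sforest}
S\le D+\lambda\ell\qquad\text{for forests.}
\end{equation}

\paragraph{Labels.}
A subprogram is \emph{released} when all the tasks that precede it have completed. An \emph{online} scheduler sees, for each released subprogram, its top operator and the labels of its two operands. It sees nothing inside unreleased subprograms. It is \emph{span-aware} if the labels are $W$ and $Z$, \emph{work-aware} if the only label is $W$, and \emph{blind} if there are no labels.

\subsection{WS algorithm}

Each processor has a double-ended queue (deque). Processor $P_1$ enters the program at time $0$, and the others are idle. The algorithm is blind and obeys the following rules.
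\begin{itemize}
\item \textbf{Local execution:} A processor follows the serial order. At a fork $A\parallel B$, it pushes $B$ at the bottom of its deque and enters $A$. If $B$ is still there when $A$ ends, it pops $B$ and enters it. The fork then ends when and where $B$ ends.
\item \textbf{Latency:} An idle processor sends a steal request to a uniformly random other processor. The request arrives $\lambda$ later, and the answer takes another $\lambda$. After a refusal the thief tries again at once.
\item \textbf{Steal threshold and single work transfer:} A processor is \emph{available} at time $t$ if it executed a task in each of the steps $t-\lambda,\dots,t-1$ and gave away no work at any time in $(t-\lambda,t)$. An available processor with a nonempty deque gives its top item to one of the requests arriving at time $t$, if there is any. The corresponding fork is then \emph{stolen}. All other requests are refused.
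\item \textbf{Joins:} A stolen fork has a join record on the victim. A processor that ends one of the two branches reports to the record and gets an answer $2\lambda$ later. We charge this round trip even if the record is local. The first to report becomes idle, ties being broken arbitrarily. The fork ends when the second gets its answer, and this processor continues the program.
\end{itemize}
Pushes, pops and other local bookkeeping take no time. At each integer time they are done before requests are answered. The Makespan $\Cm$ of WS is the time at which the whole program ends, last join included.

Like requests and refusals, join messages have latency $\lambda$ but are not limited to one at a time. Lemma~\ref{lem:doubling} shows that every execution can nevertheless be realized as a single-port schedule.

We will use two direct consequences of the rules.
\begin{itemize}
\item[(F1)] While the second branch of a fork is in a deque, nothing pushed after it can be stolen. So the owner of the deque executes the first branch alone, one task per step. In particular, the fork of each item of a deque lies in the first branch of the fork of every item above it.
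\item[(F2)] Tasks executed by one processor in consecutive steps are consecutive in the serial order. Indeed, a processor departs from this order only after waiting for an answer.
\end{itemize}

\subsection{Regrouping}
\label{sec:regroup}

With labels, we run WS on a regrouped program $G^*$ that has the same tasks as $G$. Let the \emph{weight} $\mu$ be $Z$ in the span-aware case and $W$ in the work-aware case. For a set of tasks $U$, let $\seq(U)$ be their series composition in serial order.

If $W(G)\le3\lambda$, then $G^*=\seq(G)$. Otherwise, start with $X=G$ and with $U,V,Q$ empty. As long as $X$ has an operand $Y$ with $\mu(Y)>\mu(G)/2$ (take the left one if both qualify), let $Y'$ be the other operand and do the following.
\begin{itemize}
\item If $X$ is a fork, replace $Q$ by $Q\parallel Y'$ and $X$ by $Y$.
\item If $X$ is a series composition and $|U|+|V|+W(Y')>\lambda$, stop.
\item Otherwise, add the tasks of $Y'$ to $U$ if they precede $Y$, and to $V$ if they follow $Y$. Replace $X$ by $Y$.
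\end{itemize}
Since $W(G)>3\lambda$ and $Z(G)>4$, a single task never has weight above $\mu(G)/2$. So at the end $X=X_1\circ X_2$, where $\circ$ is one of the two operators. We set, omitting empty parts,
\begin{equation}\label{eq:regroup}
G^*=\seq(U)\ser\big((X_1^*\circ X_2^*)\parallel Q^*\big)\ser\seq(V).
\end{equation}

The tasks outside $X$ are partitioned into those that precede $X$ (the set $U$), those that follow $X$ (the set $V$), and those unrelated to $X$ (the program $Q$). Hence $U$ is closed under predecessors and $V$ under successors. By induction, $G^*$ respects every precedence constraint of $G$.

The construction is online. The processor that enters $G^*$ performs the descent, and executes each operand that it adds to $U$ before looking inside $Y$. The labels within $Q$ follow from~\eqref{eq:Z} and the additivity of $W$. The programs $X_1^*$, $X_2^*$ and $Q^*$ are built when they are entered. Note that $G^*$ does not depend on the random choices of WS.

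\section{Theoretical Analysis}

\subsection{Principle}

We outline the argument and define the two remaining parameters.

Let $R$ be the number of steal requests sent before time $\Cm$. In each step, a processor executes a task or waits for an answer. A request costs $2\lambda$ steps, and a successful one causes two join round trips. Therefore
\begin{equation}\label{eq:account}
\Cm\le\frac Wp+6\lambda\,\frac Rp .
\end{equation}

Define $H$ and $b$ on fork-join programs as follows. Both equal $1$ on a task, both are additive under series composition, and
\begin{align*}
H(A\parallel B)&=\min\big\{\,W(A)+H(B),\ \lambda+\max(H(A),H(B))\,\big\},\\
b(A\parallel B)&=\lambda+\max(b(A),b(B)).
\end{align*}
The quantity $b$ is a burdened span in the sense of~\cite{HLL}. The quantity $H\le b$ also allows, at each fork, the option of running the first branch sequentially. If every fork has the form $v\ser(A\parallel B)$ with $v$ a task, then $b\le(\lambda+1)D$.

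The analysis has three steps. The number of processors that know a result at most doubles every $\lambda$ time units, and this forces a Makespan of $\Omega(S)$. Next, WS sends $O(pH/\lambda)$ requests on average when $H\ge\lambda$, so its overhead is $O(H)$ by~\eqref{eq:account}. Finally, span-aware regrouping gives $b(G^*)\le7S(G)$.

The last step cannot be skipped. Let $K_0$ be a task and $K_n=v\ser(c\parallel K_{n-1})$, where $v$ is a task and $c$ a chain of $\lambda$ tasks. Then $W(K_n)=n(\lambda+1)+1$ and $H(K_n)\ge n\lambda$. For $n\ge\lambda^2$, however, \eqref{eq:Sforest} gives $S(K_n)=O(n)$.

\section{Detailed Analysis}

The main result is the following theorem. In it, $h(\ell)=1+\ln(1+\ell)$, which is of order $\log\log(W/\lambda)$ for large $W/\lambda$.

\begin{theorem}\label{th:main}
In the model of Section~\ref{sec:model}, let $G$ be a fork-join program with work $W$, depth $D$ and latency span $S$.
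\begin{itemize}
\item[(i)] Every single-port schedule and every free-join schedule of $G$ has Makespan at least
\[
\max\Big\{\frac Wp,\ \frac{S}{1+\ln2}\Big\}.
\]
For single-port schedules, this holds for every precedence graph.
\item[(ii)] WS with span-aware regrouping satisfies, for all $y\ge0$,
\[
\E[\Cm]\le\frac Wp+672\,S,\qquad \Pb\Big[\Cm>\frac Wp+546\,S+18\lambda y\Big]\le e^{-y}.
\]
\item[(iii)] WS with work-aware regrouping satisfies $\E[\Cm]\le W/p+2688\,S\,h(\ell)$. If $G$ is a forest, it satisfies
\[
\E[\Cm]\le\frac Wp+672\Big(D+\lambda\ln\big(1+\tfrac W\lambda\big)\Big)=\frac Wp+O(S).
\]
\end{itemize}
In particular, the optimal single-port Makespan of $G$ is $\Theta(W/p+S)$, with absolute constants.
\end{theorem}

The upper bounds rest on a two-sided estimate for WS itself.

\begin{theorem}\label{th:plain}
Run the WS algorithm of Section~\ref{sec:model}, without regrouping, on a fork-join program. Every execution satisfies $\Cm\ge\max\{W/p,H\}$. Moreover, for all $y\ge0$,
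\[
\E[\Cm]\le\frac Wp+96\,H,\qquad \Pb\Big[\Cm>\frac Wp+78\,H+18\lambda y\Big]\le e^{-y}.
\]
\end{theorem}

Lemmas~\ref{lem:doubling} and~\ref{lem:lower} give the lower bound of Theorem~\ref{th:main}. Lemmas~\ref{lem:exposed} and~\ref{lem:critical} count the steal requests. Lemma~\ref{lem:balance} analyses the regrouping.

\subsection{The lower bound}

Add a fictitious task $\bot$ that precedes all tasks and completes at time $0$. We call a schedule \emph{admissible} if it has the following property: whenever a task $v$, possibly $\bot$, completes at time $s$, at most $2^{\lfloor t/\lambda\rfloor}$ successors of $v$ are executed in step $s+t$, for each $t\ge0$.

\begin{lemma}\label{lem:doubling}
Single-port schedules are admissible, and so are free-join schedules of fork-join programs. Every execution of WS is realized by a single-port schedule that executes each task on the same processor in the same step.
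\end{lemma}

\begin{proof}
In a single-port schedule, let $k(t)$ be the number of processors that know the result of $v$ at time $s+t$. The result of $\bot$ is the program. For $t<\lambda$ we have $k(t)=1$. For $t\ge\lambda$, a processor that learns the result during $(s+t-\lambda,s+t]$ does so by a transfer started during $(s+t-2\lambda,s+t-\lambda]$. Each informed processor starts at most one such transfer. So $k(t)\le2k(t-\lambda)$, and $k(t)\le2^{\lfloor t/\lambda\rfloor}$.

In a fork-join program, the successors of $v$ are the tasks of the right operands $B_1,B_2,\dots$ of the series compositions whose left operand contains $v$. For $v=\bot$, take $B_1=G$. These subprograms are executed one after the other. In a free-join schedule, the initial tasks of $B_i$ all appear on one processor, at a time $s'\ge s$. A processor that has never held a task of $B_i$ can obtain one only by a transfer. The same recurrence, started at $s'$, thus bounds the number of processors that have held a task of $B_i$.

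Now take an execution of WS, and keep one transfer for each steal. For each stolen fork, suppose the first reporter ends its branch at time $e$. At time $e+\lambda$, let it send a transfer directly to the second reporter, if that is another processor. This transfer arrives at time $e+2\lambda$, no later than the end of the fork. The sender starts no other transfer during $(e,e+2\lambda)$, since it is waiting for its answer. By induction along the execution, a processor that enters a subprogram knows the results of all the tasks that precede it.
\end{proof}

\begin{lemma}\label{lem:lower}
An admissible schedule of any precedence graph has Makespan at least $S/(1+\ln2)$.
\end{lemma}

\begin{proof}
Let $C$ be the Makespan and $a=(2e)^{1/\lambda}$. Let $s_v$ be the completion time of $v$, and let $Z_v$ be the value of $Z$ on $\{u:u\succ v\}$. We prove that $Z_v\le a^{C-s_v}$ by induction on $n=C-s_v$.

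Sorting nonempty chains by their first task gives $Z_v=1+\lambda^{-1}\sum_{u\succ v}Z_u$. At most $2^{j/\lambda}$ successors of $v$ complete at time $s_v+j$. Hence
\[
Z_v\le1+\frac1\lambda\sum_{j=1}^{n}2^{j/\lambda}a^{n-j}
=1+\frac{a^n}{\lambda}\sum_{j=1}^ne^{-j/\lambda}
\le1+a^n\big(1-e^{-n/\lambda}\big)=a^n+1-2^{n/\lambda}\le a^n .
\]
For $v=\bot$ this reads $Z(G)\le(2e)^{C/\lambda}$.
\end{proof}

\subsection{The number of steal requests}

A \emph{marking} declares each fork \emph{inlined} or \emph{split}, in such a way that all forks in the first branch of an inlined fork are inlined. It is only a tool of the analysis, and WS may steal forks of both kinds.

Fix a marking. A \emph{trail} $\pi$ is what remains of the program when, from the top down, we delete one branch of every split fork that has not itself been deleted. Let $n_\pi$ be its number of tasks and $m_\pi$ its number of split forks, and let
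\[
M=\max_\pi\,(n_\pi+\lambda m_\pi).
\]
Choosing the branches by fair coins yields $\pi$ with probability $2^{-m_\pi}\ge2^{-M/\lambda}$. So there are at most $2^{M/\lambda}$ trails.

We say that $\pi$ is \emph{queued} on a processor $P$ at time $t$ if $\pi$ keeps the second branch of one of its split forks, and this branch is in the deque of $P$ just before the requests of time $t$ are answered.

At most one fork of $\pi$ has this property at a given time. Indeed, suppose two of them do. Neither contains the other, since their first branches are deleted and their second branches have not started. They are not separated by a series composition, since both are in progress. So they lie in the two branches of a fork of $\pi$, which must be inlined. This is impossible, because the first branch of an inlined fork contains no split fork.

A time $t$ is \emph{exposed} for $\pi$ if $\pi$ is queued at time $t$ on an available processor $P$. It is a \emph{hit} if, in addition, some request reaches $P$ at time $t$. A hit removes the top item of the deque of $P$. By (F1), the fork of that item is either the queued fork or a fork whose first branch contains it. In both cases it is a split fork of $\pi$. Since a fork is stolen at most once,
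\begin{equation}\label{eq:hits}
\text{$\pi$ has at most $m_\pi$ hits.}
\end{equation}
Let $R_\pi$ be the total number of requests, to all processors, that arrive at times exposed for $\pi$.

\begin{lemma}\label{lem:exposed}
For $y\ge0$, with probability at least $1-e^{-y}$, every trail satisfies $R_\pi\le3p\,(2M/\lambda+y)$.
\end{lemma}

\begin{proof}
The destination of a request has no effect before the request arrives, so we reveal it on arrival. Let $\mathcal F_t$ be the history just before the destinations of time $t$ are revealed. It determines the number $r_t$ of requests arriving at time $t$, whether $t$ is exposed for $\pi$, and on which processor $P$.

Suppose that $t$ is exposed. Since $P$ worked in step $t-\lambda$, none of these requests is its own. So $x=r_t/(p-1)$ lies in $[0,1]$, and the conditional probability of a hit is
\[
q=1-\Big(1-\frac1{p-1}\Big)^{r_t}\ge1-e^{-x}\ge(1-1/e)\,x .
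\]
As $(1-1/e)^2>1/3$, we obtain
\[
\E\big[e^{-\mathbf 1\{t\text{ is a hit}\}}\mid\mathcal F_t\big]=1-(1-1/e)q\le e^{-r_t/(3p)} .
\]
Let $R_\pi(t)$ and $N_\pi(t)$ count the requests at exposed times and the hits, before time $t$. Then $\exp\big(R_\pi(t)/(3p)-N_\pi(t)\big)$ is a supermartingale with initial value $1$. By~\eqref{eq:hits} and monotone convergence, $\E[e^{R_\pi/(3p)}]\le e^{M/\lambda}$. By Markov's inequality, the stated bound fails for $\pi$ with probability at most $e^{-M/\lambda-y}$. We conclude by a union bound over the trails.
\end{proof}

\begin{lemma}\label{lem:critical}
If $M\ge\lambda$, then in every execution some trail satisfies $R\le R_\pi+7pM/\lambda$.
\end{lemma}

\begin{proof}
We choose $\pi$ as follows. At a split fork that was not stolen, keep the second branch. At a split fork that was stolen, keep the branch that ended last, and the first branch in case of a tie. Write $n=n_\pi$ and $m=m_\pi$.

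We claim that every integer $t\in[0,\Cm)$ is of at least one of three types:
\begin{enumerate}
\item a task of $\pi$ is executed in step $t$;
\item step $t$ is one of the $\lambda$ transfer steps, or one of the last $2\lambda$ steps, of a stolen fork of $\pi$;
\item $\pi$ is queued at time $t$.
\end{enumerate}
We prove this for the steps between the entry and the end of each undeleted subprogram, by induction. Tasks and series compositions are immediate. Consider a fork $A\parallel B$.

The steps between the push of $B$ and its removal from the deque are covered by induction on $A$ if $A$ is kept. They are of type 3 if $A$ is deleted. If $B$ is popped, then $B$ is kept and covers the remaining steps. If $B$ is stolen, the branch that ends last is kept. The remaining steps are then covered by that branch, the transfer and the final round trip. This proves the claim.

We now count the times that are not exposed, type by type.

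\textbf{Case 1.} There are at most $n$ times of type 1.

\textbf{Case 2.} Suppose that an inlined fork of $\pi$ is stolen at time $t$. All tasks of its first branch belong to $\pi$. By (F1), the victim executes one of them in step $t$. Call the tasks it executed in the $\lambda$ preceding steps the \emph{block} of this steal. By the threshold rule, blocks have $\lambda$ tasks and are pairwise disjoint. By (F2), a block is an interval of the serial order that is immediately followed by a task of $\pi$.

Each of the $m$ deleted branches is also an interval of the serial order. So a block either is contained in $\pi$ or contains the last task of a deleted branch. Hence at most $n/\lambda+m$ inlined forks of $\pi$ are stolen. Adding the $m$ split forks, there are at most $3\lambda(n/\lambda+2m)$ times of type 2.

\textbf{Case 3.} While a branch is in the deque of $P$, this processor works in every step. Suppose that $\pi$ is queued on $P$ at time $t$ and that $P$ is not available. Then either the queued branch was pushed less than $\lambda$ before $t$, or a hit occurred less than $\lambda$ before $t$. By~\eqref{eq:hits}, there are at most $2\lambda m$ such times.

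In total, at most $4n+8\lambda m\le8M$ times in $[0,\Cm)$ are not exposed.

If $t$ is exposed and $t+1$ is not, then either $t$ is a hit or the queued branch is popped at time $t+1$. Either way, the item of a split fork of $\pi$ leaves its deque, and this happens at most $m$ times. So the non-exposed times form at most $m+1$ intervals.

The requests of one processor are at least $2\lambda$ apart. An interval of $L$ times thus contains at most $L/(2\lambda)+1$ of their arrivals. Also, at most one of them is sent before $\Cm$ and arrives at time $\Cm$ or later. Therefore
\[
R\le R_\pi+p\,(4M/\lambda+m+2)\le R_\pi+7pM/\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:plain}]
Clearly $\Cm\ge W/p$. Let $d(X)$ be the time between the entry and the end of a subprogram $X$. It equals $1$ on tasks and is additive under series composition. If $A\parallel B$ is not stolen, then $d(A\parallel B)=W(A)+d(B)$ by (F1). If it is stolen, then $d(A\parallel B)\ge2\lambda+\max(d(A),d(B))$. By induction $d\ge H$, which proves the lower bound.

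For the upper bound, mark the forks from the top down. If the first term attains the minimum in $H(A\parallel B)$, inline this fork and all forks of $A$, and continue in $B$. Otherwise split it, and continue in both branches. By induction, this marking has $M\le H$.

If $M<\lambda$, there is no split fork, so $W=M<\lambda$. No processor is ever available, and $\Cm=W\le H$. If $M\ge\lambda$, Lemmas~\ref{lem:exposed} and~\ref{lem:critical} give $R\le13pM/\lambda+3py$ with probability at least $1-e^{-y}$. By~\eqref{eq:account},
\begin{equation}\label{eq:tail}
\Pb\Big[\Cm>\frac Wp+78M+18\lambda y\Big]\le e^{-y}.
\end{equation}
Integrating over $y$ gives $\E[\Cm]\le W/p+78M+18\lambda\le W/p+96M$.
\end{proof}

\subsection{The cost of the regrouped program}

\begin{lemma}\label{lem:balance}
Let $G$ be a fork-join program.
\begin{itemize}
\item[(a)] If $\mu=Z$, then $b(G^*)\le7S$.
\item[(b)] If $\mu=W$, then $b(G^*)\le28\,S\,h(\ell)$.
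\item[(c)] If $\mu=W$ and $G$ is a forest, then $b(G^*)\le7(D+\lambda\ell)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f=\ln Z(G)$, $\delta=\ln2$ and $g(x)=3x+4\max(x-\delta,0)$. On $[0,\infty)$, the function $g$ is increasing, superadditive and at most $7x$, and it has slope $7$ beyond $\delta$. We prove by induction on $W$ that $b(G^*)/\lambda$ is at most
\[
\text{(a)}\ \ \Psi=g(f),\qquad\text{(b)}\ \ \Psi=4g(f)h(\ell),\qquad\text{(c)}\ \ \Psi=7(D/\lambda+\ell).
\]
If $W\le3\lambda$, then $b(G^*)/\lambda=W/\lambda\le3\ell\le3f$, and all three bounds hold.

Now let $W>3\lambda$, so that $f\ge\ell>2\delta$. Since $|U|+|V|\le\lambda$, Equation~\eqref{eq:regroup} gives
\[
b(G^*)\le2\lambda+\max\{b(Q^*),\,b(X_1^*\circ X_2^*)\}.
\]
It therefore suffices to check that
\begin{equation}\label{eq:goal}
\begin{aligned}
\Psi(Q)&\le\Psi(G)-2,\\
\Psi(X_i)&\le\Psi(G)-3\quad(i=1,2) &&\text{if $X$ is a fork},\\
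b(X_1^*\ser X_2^*)/\lambda&\le\Psi(G)-2 &&\text{if $X$ is a series composition}.
\end{aligned}
\end{equation}

We first record two facts. Write $f_i=\ln Z(X_i)$.

The first fact concerns the end of the descent. Either $\mu(X_1)$ and $\mu(X_2)$ are at most $\mu(G)/2$, which we call a \emph{balanced stop}. Or $X$ is a series composition, $\mu(Y)>\mu(G)/2$ and $|U|+|V|+W(Y')>\lambda$, which we call a \emph{budget stop}. In a budget stop we have $Z(Y)>2$ for both choices of $\mu$, and
\[
Z(U)Z(V)Z(Y')\ge1+\frac{|U|+|V|+W(Y')}\lambda>2,\qquad Z(U)Z(V)Z(Y')Z(Y)\le Z(G).
\]
The last inequality holds because these four sets are in series in $G$. So a budget stop implies $f_1,f_2\le f-\delta$.

The second fact is that, if $X$ is a series composition and $f_1,f_2\le f-\delta$, then
\begin{equation}\label{eq:slack}
g(f_1)+g(f_2)\le g(f)-4\delta\le g(f)-2 .
\end{equation}
Indeed, $f_1+f_2\le f$, and $\sum_i\max(f_i-\delta,0)\le f-2\delta$ whether zero, one or two of the terms are positive.

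\textbf{Case (a).} The sets $Q$ and $X$ are disjoint, so $Z(Q)\le Z(G)-Z(X)+1\le\frac34Z(G)$. Hence $\Psi(Q)\le\Psi(G)-7\ln\frac43\le\Psi(G)-2$. For both kinds of stop, $f_i\le f-\delta$. If $X$ is a fork, this gives $\Psi(X_i)\le\Psi(G)-7\delta\le\Psi(G)-3$. If $X$ is a series composition, we use~\eqref{eq:slack}.

\textbf{Case (b).} Let $\ell'=\ln(1+W/(2\lambda))$. Since $W>3\lambda$, we have $\ell-\ell'\ge\ln\frac85>0.47$. Thus $h(\ell)-h(\ell')\ge0.47/(1+\ell)$. Also $g(f)\ge7\ell-4\delta\ge2(1+\ell)$. Together these give
\[
4g(f)h(\ell')\le\Psi(G)-3 .
\]
As $W(Q)\le W/2$, this settles $Q$. It also settles balanced stops, using the superadditivity of $g$ when $X$ is a series composition. For a budget stop, \eqref{eq:slack} gives $\Psi(X_1)+\Psi(X_2)\le4(g(f)-2)h(\ell)\le\Psi(G)-2$.

\textbf{Case (c).} The programs $Q$, $X_1$ and $X_2$ are forests of depth at most $D$. Any of them with work at most $W/2$ has $\Psi\le\Psi(G)-7\cdot0.47\le\Psi(G)-3$. This settles $Q$ and the case of a fork.

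If $X$ is a series composition, then $X_1$ is a single task. So it is enough to show that $\Psi(X_2)\le\Psi(G)-3$, and we have just seen this for a balanced stop. Consider a budget stop. In a forest the descent never enters the left operand of a ``$;$''. So $V$ is empty, $Y'=X_1$, and $U\cup X_1$ is a chain of more than $\lambda$ tasks that precedes $X_2$. Hence $D(X_2)\le D-\lambda$ and $\Psi(X_2)\le\Psi(G)-7$. This establishes~\eqref{eq:goal} in all cases.
\end{proof}

We can now assemble the pieces.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part (i) follows from Lemmas~\ref{lem:doubling} and~\ref{lem:lower}. For (ii) and (iii), apply Theorem~\ref{th:plain} to $G^*$, and use $H(G^*)\le b(G^*)$ with Lemma~\ref{lem:balance}. For forests, \eqref{eq:Slow} gives $D+\lambda\ell=O(S)$. Finally, by Lemma~\ref{lem:doubling}, each execution on $G^*$ is realized by a single-port schedule of $G^*$, and hence of $G$. At least one execution is no longer than the expectation in (ii).
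\end{proof}

Under the free-join convention, the bound for forests extends to all graphs.

\begin{corollary}\label{cor:dag}
Let $G$ be any directed acyclic graph of unit tasks, and let $\Pi$ be the number of directed paths that start at a source. Suppose that joins are free and that each task is labelled with the number of paths that start from it. Then a WS algorithm achieves
\[
\E[\Cm]\le\frac Wp+672\Big(D+\lambda\ln\big(1+\tfrac\Pi\lambda\big)\Big).
\]
\end{corollary}

With one source and out-degree at most two, $\Pi<2^D$. So this bound is always $W/p+O(\lambda D)$ on such graphs, and it is smaller when there are few paths.

\begin{proof}
Let $F$ be the forest whose tasks are the $\Pi$ paths, the children of a path being its extensions by one arc. Its depth is $D$, and its work labels are sums of the given labels. We run WS on the work-aware regrouping $F^*$, with the following interpretation.

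A path is \emph{live} if it consists of a source, or if its parent is live and the execution of that parent made its last vertex appear. Executing a live path means executing its last vertex. The other paths are skipped in zero time. Each task of $G$ ends exactly one live path. The status of a path is known when it is reached, since its parent precedes it in $F^*$. No task follows a fork in $F^*$, so tasks move only by steals.

Declare all forks split, so that $M=b(F^*)\le7(D+\lambda\ln(1+\Pi/\lambda))$. Whether a task is skipped depends only on the past, and skipping is done before requests are answered. So (F1) and Lemma~\ref{lem:exposed} are unaffected. In Lemma~\ref{lem:critical}, skipping can only reduce the number of times of type 1, and (F2) is not needed because no fork is inlined. Equation~\eqref{eq:account} holds with $W=W(G)$. Hence~\eqref{eq:tail} holds if $M\ge\lambda$, and we integrate as before. If $M<\lambda$, there is no fork and $\Cm\le M$.
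\end{proof}

\section{Analysis of the Labels}

Theorem~\ref{th:main} uses labels, and it loses a factor $h(\ell)$ when only the work is known. We show that no algorithm can remove either restriction, and then discuss the scope of the results.

\subsection{Lower bounds for online schedulers}

The next theorem applies to any randomized online scheduler whose schedules are admissible. The scheduler may be centralized, may observe all processors instantly, and may use any number of them.

\begin{theorem}\label{th:labels}
Fix $\lambda\ge1$.
\begin{itemize}
\item[(i)] For every work-aware scheduler, there are fork-join programs of arbitrarily large work on which $\E[\Cm]\ge S\,h(\ell)/40$.
\item[(ii)] For every blind scheduler, there are out-trees of out-degree at most two and arbitrarily large depth on which $\E[\Cm]\ge\lambda D/8\ge\lambda S/24$.
\end{itemize}
For $p\ge W$, the optimal single-port Makespan of these programs is $O(S)$.
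\end{theorem}

Both constructions hide the important subprogram among decoys.

\begin{lemma}\label{lem:hide}
Let a subprogram $X$ contain tasks $u_1,\dots,u_N$ and depend on a uniform index $J\in\{1,\dots,N\}$, independent of all other random choices. Suppose that the scheduler has the same view under $J=i$ and $J=i'$ until $u_i$ or $u_{i'}$ completes. Let $j\ge1$ be an integer, and suppose that completing more than $N/2$ of the $u_i$ requires executing at least $\lambda2^j$ tasks of $X$. Then the expected time from the release of $X$ to the completion of $u_J$ is at least $j\lambda/2$.
\end{lemma}

\begin{proof}
Fix all random choices other than $J$, and call run $i$ the execution with $J=i$. The release time $s$ of $X$ is the same in all runs. The tasks of $X$ are successors of a task, possibly $\bot$, that completes at time $s$. By admissibility, at most $\lambda(2^j-1)$ of them complete by time $s+j\lambda$.

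Let $t_i$ be the completion time of $u_i$ in run $i$, and let $I=\{i:t_i\le s+j\lambda\}$. If $I$ is nonempty, take $i^*\in I$ with $t_{i^*}$ maximal. For $i\in I$, runs $i$ and $i^*$ agree up to the first completion of $u_i$ or $u_{i^*}$. Task $u_{i^*}$ cannot complete strictly first, since then $t_i>t_{i^*}$. So in run $i^*$, every $u_i$ with $i\in I$ completes by time $s+j\lambda$. Therefore $|I|\le N/2$, and $\Pb[J\notin I]\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:labels}]
In each part we build a random program whose parameters $W$, $D$ and $S$ are not random. A lower bound on the expected Makespan then holds for at least one realization.

(i) Let $G_0$ be a task, and let $N_k=2^{2^k+1}$. For $k\ge1$, let $G_k$ be the parallel composition, with a fixed bracketing, of $N_k$ programs $c_i\ser Y_i$, where $c_i$ is a chain of $\lambda$ tasks. For a uniform index $J$, the program $Y_J$ is the series composition of two independent copies of $G_{k-1}$. Every other $Y_i$ is a bag with the same work as $Y_J$.

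Write $W_k$, $Z_k$ and $\ell_k$ for the parameters of $G_k$. We have $W_k=N_k(\lambda+2W_{k-1})$, so $\ell_k\le\ell_{k-1}+(2^k+2)\ln2$. With $\ell_0\le\ln 2$, this gives $\ell_k\le3\cdot2^k$. Since $Z(c_i)\le e$,
\[
Z_k\le e\,\big(Z_{k-1}^2+W_k/\lambda\big),\qquad\text{so}\qquad\ln Z_k\le2+\max\{2\ln Z_{k-1},\,\ell_k\}.
\]
By induction $\ln Z_k\le5\cdot2^k-2$. Thus $S\le5\lambda2^k$. Also $h(\ell_k)\le4k$ for $k\ge1$.

Apply Lemma~\ref{lem:hide} to a copy of $G_r$, with $u_i$ the last task of $c_i$ and $j=2^r$. The views agree because all the $Y_i$ have the same label. The expected time from the release of this copy to the completion of its task $u_J$ is at least $\lambda2^{r-1}$.

For $1\le r\le k$, the program $G_k$ contains $2^{k-r}$ copies of $G_r$. The corresponding time intervals are pairwise disjoint: two copies are either in series, or one follows the task $u_J$ of the other. Therefore
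\[
\E[\Cm]\ge k\lambda2^{k-1}\ge kS/10\ge S\,h(\ell_k)/40 .
\]

(ii) Let $j=\lceil\log_2\lambda\rceil+1$ and $N=4^j$, so that $\lambda2^j\le N/2$. Let $T_0$ be a task. Let $T_k$ be a complete binary out-tree with leaves $u_1,\dots,u_N$, in which each leaf $u_i$ is replaced by $u_i\ser Y_i$. For a uniform index $J$, the program $Y_J$ is an independent copy of $T_{k-1}$. Every other $Y_i$ is a single task.

Lemma~\ref{lem:hide} applies to each of the $k$ nested copies, and gives $\E[\Cm]\ge kj\lambda/2$. The depth is $D=k(2j+1)+1\le4kj$, so $\E[\Cm]\ge\lambda D/8$. Moreover $W\le3kN$. For $k\ge\lambda$ we get
\[
\lambda\ell\le\lambda\ln(1+k/\lambda)+\lambda\ln(3N)\le k+3kj\le2D .
\]
By~\eqref{eq:Sforest}, $S\le3D$.

The last assertion of the theorem follows from Theorem~\ref{th:main}.
\end{proof}

\subsection{Discussion}

One purpose of the bound in~\cite{GKTW} is to choose the number of processors. Theorems~\ref{th:main} and~\ref{th:plain} do this for every fork-join program. Up to constants, the largest number of processors that can be used with constant efficiency is $W/S$ for the best single-port schedule. It is $W/H$ for WS without regrouping.

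The results have four limitations. First, the constants are large, and we made no attempt to reduce them. For independent tasks, the constant of~\cite{GKTW} is much better.

Second, it is the Makespan that we determine up to a constant. The difference $\Cm-W/p$ may be much smaller than $S$ when $p$ is small. The latency span is the best additive term that does not depend on $p$.

Third, the descent of Section~\ref{sec:regroup} is treated as free, as the division of work is in~\cite{GKTW}. Message sizes and contention at join records are not charged to the online algorithm either.

Fourth, the lower bound uses the single transfer rule. If each processor may have $k$ transfers in flight, the proofs of Lemmas~\ref{lem:doubling} and~\ref{lem:lower} apply with $k+1$ in place of $2$. They give the bound $S/(1+\ln(k+1))$. Span-aware WS is then within a factor $O(\log(k+1))$ of the optimum.

\section{Conclusion}

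We showed that, with latency $\lambda$ and single work transfers, the depth of a fork-join program should be replaced by its latency span $S=\lambda\ln\sum_c\lambda^{-|c|}$. No single-port or free-join schedule is faster than a constant times $W/p+S$, and span-aware WS achieves $W/p+O(S)$ in expectation. The term $\lambda\log(W/\lambda)$ known for independent tasks is the simplest instance of this formula.

We also measured the value of information. Knowing only the work costs a factor of order $\log\log(W/\lambda)$ in the worst case, and only a constant on out-trees. Knowing nothing costs a factor of order $\lambda$, already on binary out-trees.

The lower bound $\Omega(S)$ holds for single-port schedules of all precedence graphs. We do not know how far it can be from the optimum outside the fork-join class. We also leave open what should replace $S$ on platforms with several levels of latency.

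\begin{thebibliography}{99}

\bibitem{ABB} U.~A. Acar, G.~E. Blelloch, and R.~D. Blumofe. The data locality of work stealing. \emph{Theory of Computing Systems} 35, 2002.

\bibitem{heartbeat} U.~A. Acar, A.~Chargu\'eraud, A.~Guatto, M.~Rainey, and F.~Sieczkowski. Heartbeat scheduling: provable efficiency for nested parallelism. In \emph{PLDI}, 2018.

\bibitem{oracle} U.~A. Acar, A.~Chargu\'eraud, and M.~Rainey. Oracle-guided scheduling for controlling granularity in implicitly parallel languages. \emph{Journal of Functional Programming} 26, 2016.

\bibitem{ABP} N.~S. Arora, R.~D. Blumofe, and C.~G. Plaxton. Thread scheduling for multiprogrammed multiprocessors. \emph{Theory of Computing Systems} 34, 2001.

\bibitem{BL} R.~D. Blumofe and C.~E. Leiserson. Scheduling multithreaded computations by work stealing. \emph{Journal of the ACM} 46(5), 1999.

\bibitem{Brent} R.~P. Brent. The parallel evaluation of general arithmetic expressions. \emph{Journal of the ACM} 21(2), 1974.

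\bibitem{Davies} S.~Davies, J.~Kulkarni, T.~Rothvoss, J.~Tarnawski, and Y.~Zhang. Scheduling with communication delays via LP hierarchies and clustering. In \emph{FOCS}, 2020. arXiv:2004.09682.

\bibitem{GJL} M.~Ganardi, A.~Je\.z, and M.~Lohrey. Balancing straight-line programs. \emph{Journal of the ACM} 68(4), 2021.

\bibitem{GKTW} N.~Gast, M.~Khatiri, D.~Trystram, and F.~Wagner. A new analysis of Work Stealing with latency. arXiv:1805.00857, 2018.

\bibitem{GKTWj} N.~Gast, M.~Khatiri, D.~Trystram, and F.~Wagner. Analysis of Work Stealing with latency. Journal version, 2021. HAL: hal-03356234.

\bibitem{Golumbic} M.~C. Golumbic. Combinatorial merging. \emph{IEEE Transactions on Computers} 25(11), 1976.

\bibitem{GNS} Y.~Gu, Z.~Napier, and Y.~Sun. Analysis of work-stealing and parallel cache complexity. arXiv:2111.04994, 2021.

\bibitem{HLL} Y.~He, C.~E. Leiserson, and W.~M. Leiserson. The Cilkview scalability analyzer. In \emph{SPAA}, 2010.

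\bibitem{KTW} M.~Khatiri, D.~Trystram, and F.~Wagner. Work Stealing with latency. arXiv:1805.01768, 2018.

\bibitem{Munier} A.~Munier. Approximation algorithms for scheduling trees with general communication delays. \emph{Parallel Computing} 25, 1999.

\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. Towards an architecture-independent analysis of parallel algorithms. \emph{SIAM Journal on Computing} 19(2), 1990.

\bibitem{Sanders} P.~Sanders. Asynchronous random polling dynamic load balancing. In \emph{ISAAC}, 1999.

\bibitem{TGT} M.~Tchiboukdjian, N.~Gast, and D.~Trystram. Decentralized list scheduling. \emph{Annals of Operations Research} 207, 2013.

\end{thebibliography}

\end{document}
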